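\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\D}{\mathcal{D}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Eex}{\mathcal{E}^{\mathrm{ex}}}
\newcommand{\R}{\mathbb{R}}

\title{Constrained Learnability Is Equivalent to Strong Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Augmented Lagrangians close the duality gap of non-convex programs, which suggests that they also remove the error floor from guarantees for constrained learning. We show that, for distribution-free guarantees, no method can remove it. Consider any model with uniform convergence and any family of risks closed under mixtures. Its strictly feasible problems with $m$ constraints are PAC-constrained (PACC) learnable if and only if the \emph{ordinary} Lagrangian has zero duality gap on all of them. Here learning means either matching the optimal value from both sides or being near-optimal and exactly feasible, with a sample size that may depend on the feasibility margin. For binary classification with one constraint, the optimal floor under exact feasibility equals the worst duality gap, and the smallest floor among classes of VC dimension $d$ and constant diameter is of order $1/d$. Under cross-entropy or squared loss, no fully connected sigmoid or ReLU network with a hidden layer and bounded weights is PACC learnable, even with one constraint.
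\end{abstract}

\section{Introduction}

Many requirements on a learned model are bounds on a risk, such as the error on a protected group, on a rare class, or on an earlier task. Without such constraints, uniform convergence is enough for learning, whatever the shape of the model. With them, estimation errors move the feasible set, and the optimal value may move much further.

The PACC framework formalizes this problem. Its first version~\cite{cr20} allows a small constraint violation and bounds the objective only from above. Every class with uniform convergence meets that requirement once the empirical constraints are relaxed~\cite{sn05,cr20,kk24}, but the output may be infeasible and its risk far below the optimal value. The later version~\cite[Def.~4]{cpcr23}, which we adopt, asks for the optimal value to be matched from both sides, up to a floor $\epsilon_0$ that does not shrink with the sample size. A model is PACC learnable when $\epsilon_0=0$. Ordinary duality gives floors controlled by the distance from the model to a convex class~\cite{cpcr23,ecr24}.

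Boero, Hounie and Ribeiro~\cite{bhr25} used Rockafellar's augmented Lagrangian~\cite{r74} to obtain a two-sided bound without a floor, and concluded that non-convex constrained problems are PACC learnable. The constants in their bound are the optimal multipliers and penalties of the instance and of its sample. Rahimi, Pougkakiotis and Kalogerias~\cite{rpk26} point out that such guarantees depend on the distributions, and develop a distribution-dependent theory for universal kernels. Their impossibility result concerns classes that are too large to learn even without constraints. Other negative results are examples on which particular rules fail, namely constrained empirical risk minimization~\cite[Ex.~1]{cpcr23} and rules that tighten the constraint~\cite{rt11}. To our knowledge, it was not known which models admit a zero floor.

In this work we determine these models. They are exactly those for which the ordinary Lagrangian never has a gap (Theorem~\ref{thm:main}). Augmentation therefore never enlarges the class of learnable models. We bound the optimal floor from both sides by one measure of non-convexity (Theorem~\ref{thm:floor}), and identify it with the duality gap for one constraint under a realizability condition (Theorem~\ref{thm:exact}). We then settle learnability for binary classifiers and for standard neural networks (Section~\ref{sec:models}).

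The mechanism is as follows. A duality gap gives some Lagrangian two separated wells. That Lagrangian is itself a risk, so it can serve as the \emph{constraint} of another instance. With the threshold at the bottom of the higher well, the new instance is strictly feasible, yet no finite sample reveals whether that well is feasible.

Deriving convexity from connectedness has precedents in minimax theory~\cite{t72}, in the two-piece property~\cite{b71}, and in work that obtains hidden convexity from continuous Lagrangian optimizers~\cite{cdrs25}. The testing step in our lower bounds is Le Cam's two-point method. Our upper bound follows the constraint tightening of Rigollet and Tong~\cite{rt11}.

\section{Learnability and duality}

\subsection{Statistical Constrained Learning}

Let $\Theta$ be a nonempty set, $\bar\ell(\theta,z)\in[0,1]$ a loss, and $\fD$ a family of distributions of $z$. We write $\ell_\D(\theta)=\mathbb{E}_{z\sim\D}\,\bar\ell(\theta,z)$ and $\ell_i=\ell_{\D_i}$. An \emph{instance} consists of $\D_0,\dots,\D_m\in\fD$ and thresholds $c\in\R^m$, where $m\ge1$. Its value is
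\begin{equation}\tag{P}
P^\star=\inf\{\ell_0(\theta):\ \theta\in\Theta,\ \ell_i(\theta)\le c_i,\ i=1,\dots,m\}.
\end{equation}
It has \emph{margin} $\xi>0$ if some $\theta$ satisfies $\ell_i(\theta)\le c_i-\xi$ for all $i\ge1$. It is \emph{strictly feasible} if it has some margin. We assume no continuity or compactness, and we take the usual measurability conditions for granted.

\begin{assumption}[Mixtures]\label{ass:mix}
The family $\fD$ is convex.
\end{assumption}

\begin{assumption}[Uniform Convergence]\label{ass:uc}
There are numbers $\zeta(N,\delta)\in(0,1]$, tending to $0$ as $N\to\infty$, such that for every $\D\in\fD$ the empirical risk of $N$ samples is uniformly within $\zeta(N,\delta)$ of $\ell_\D$ with probability at least $1-\delta$.
\end{assumption}

Assumption~\ref{ass:mix} holds for the family of all distributions, for those with a density, and for those with a given input marginal. Objective and constraints are drawn from the same family of risks, as in Neyman--Pearson classification or bounded group loss. Several losses can be pooled by including the name of the loss in $z$. Section~\ref{sec:scope} treats an objective with a loss of its own.

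\begin{definition}[Optimal Floor]\label{def:floor}
A floor $\epsilon_0\ge0$ is achievable at margin $\xi$ if, for all $c\in\R^m$ and $\epsilon,\delta\in(0,1)$, there are $N$ and a possibly randomized learner with the following property. On every instance with thresholds $c$ and margin $\xi$, given $N$ independent samples from each $\D_i$, it returns $\hat\theta$ such that, with probability at least $1-\delta$,
\begin{equation}\label{eq:pacc}
|\ell_0(\hat\theta)-P^\star|\le\epsilon_0+\epsilon,\qquad \ell_i(\hat\theta)\le c_i+\epsilon,\quad i=1,\dots,m.
\end{equation}
Let $\E_m(\xi)$ be the infimum of the achievable floors. Define $\Eex_m(\xi)\ge\E_m(\xi)$ in the same way, but requiring $\ell_i(\hat\theta)\le c_i$. The model is \emph{PACC learnable with $m$ constraints} if $\E_m(\xi)=0$ for every $\xi>0$.
\end{definition}

This is~\cite[Def.~4]{cpcr23}, applied to all thresholds, with the learner also promised a margin. Under exact feasibility, $\ell_0(\hat\theta)\ge P^\star$ holds automatically. Thus $\Eex_m$ is simply the excess risk that must be paid to satisfy the constraints.

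\subsection{Duality Gaps and Hidden Convexity}

For $\lambda\in\R^m_+$ and $\alpha\ge0$, the augmented Lagrangian of~\cite{r74,bhr25} can be written as
\begin{equation}\label{eq:al}
L(\theta,\lambda,\alpha)=\ell_0(\theta)+\sum_{i=1}^m\ \min_{u_i\ge\ell_i(\theta)-c_i}\big(\lambda_iu_i+\alpha u_i^2\big).
\end{equation}
The case $\alpha=0$ is the ordinary Lagrangian. The dual value at penalty $\alpha$ is
\begin{equation}\tag{D}
D^\star_\alpha=\sup_{\lambda\ge0}\ \inf_{\theta\in\Theta}L(\theta,\lambda,\alpha),
\end{equation}
and $0\le D_0^\star\le D_\alpha^\star\le P^\star$. Let $G_m(\xi,\alpha)$ be the supremum of $P^\star-D_\alpha^\star$ over instances with $m$ constraints and margin $\xi$.

A \emph{randomized predictor} is a finitely supported distribution $\pi$ on $\Theta$, with risks $\ell_\D(\pi)=\mathbb{E}_{\theta\sim\pi}\ell_\D(\theta)$. We measure non-convexity by how well one hypothesis can imitate a randomized predictor on $m+1$ risks:
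\begin{equation}\label{eq:nu}
\nu_m=\sup_{\D_0,\dots,\D_m\in\fD}\ \sup_\pi\ \inf_{\theta\in\Theta}\ \max_{0\le i\le m}\big[\ell_i(\theta)-\ell_i(\pi)\big]\ \ge 0 .
\end{equation}
The condition $\nu_m=0$ is an approximate form of Ky Fan's convexlike property~\cite{f53}. It holds when $\Theta$ is convex and the loss is convex in $\theta$, and it does not depend on the parameterization.

\subsection{Characterization of Learnability}

We begin with a learner. Put $\zeta=\zeta(N,\delta/(m+1))$ and let $\hat L$ be~\eqref{eq:al} with empirical risks. Let $\hat\theta$ minimize $\hat L(\cdot,\hat\lambda,\hat\alpha)$ to within $\zeta$, where $\hat\lambda_i=8/\zeta$ and $\hat\alpha=2/\zeta^2$.

\begin{proposition}[Augmented Lagrangian Learner]\label{prop:upper}
Let Assumption~\ref{ass:uc} hold and let the instance have margin $\xi>3\zeta$. With probability at least $1-\delta$, the point $\hat\theta$ is exactly feasible and, for every $\alpha\ge0$,
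\begin{equation}\label{eq:upper}
0\le\ell_0(\hat\theta)-P^\star\le G_m(\xi-3\zeta,\alpha)+3\zeta\big(1+\xi^{-1}+\alpha m\xi\big).
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The central step of the paper is the lower bound in the next theorem. It shows that non-convexity forces a floor on every learner.

\begin{theorem}[Optimal Floor]\label{thm:floor}
Under Assumptions~\ref{ass:mix} and~\ref{ass:uc}, for all $m\ge1$ and $\xi>0$,
\[
\frac{\nu_m-m\xi}{2\lceil\log_2(m+1)\rceil}\ \le\ \E_m(\xi)\ \le\ \Eex_m(\xi)\ \le\ (1+\xi^{-1})\,\nu_m .
\]
Moreover, $G_m(\xi,0)\le(1+\xi^{-1})\nu_m$.
\end{theorem}
\begin{proof}
See Appendices~\ref{app:upper} and~\ref{app:merge}.
\end{proof}

The lower bound uses neither Assumption~\ref{ass:uc} nor the feasibility requirement in~\eqref{eq:pacc}. It also applies to learners that return randomized predictors or predictors outside the model.

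\begin{theorem}[Learnability Is Strong Duality]\label{thm:main}
Let Assumptions~\ref{ass:mix} and~\ref{ass:uc} hold, and fix $m\ge1$. The following are equivalent.
\begin{enumerate}
\item[(i)] The model is PACC learnable with $m$ constraints.
\item[(ii)] $\nu_m=0$.
\item[(iii)] Every strictly feasible instance with $m$ constraints has $P^\star=D_0^\star$.
\item[(iv)] The augmented gap closes uniformly: $\inf_{\alpha\ge0}G_m(\xi,\alpha)=0$ for every $\xi>0$.
\item[(v)] The model is learnable with exact feasibility: $\Eex_m(\xi)=0$ for every $\xi>0$.
\end{enumerate}
In that case the excess risk in Proposition~\ref{prop:upper} is at most $3(1+\xi^{-1})\zeta$.
\end{theorem}
\begin{proof}
Letting $\xi\to0$ in the lower bound of Theorem~\ref{thm:floor} gives (i)$\Rightarrow$(ii). Its last claim gives (ii)$\Rightarrow$(iii). Proposition~\ref{prop:upper} gives $\Eex_m(\xi)\le G_m(\xi/2,\alpha)$ for every $\alpha$, hence (iv)$\Rightarrow$(v). The implications (iii)$\Rightarrow$(iv) and (v)$\Rightarrow$(i) are immediate. The rate is~\eqref{eq:upper} with $\alpha=0$.
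\end{proof}

Theorem~\ref{thm:main} leaves no intermediate regime. Either constraints cost only a factor $3(1+\xi^{-1})$ over uniform convergence, or at some margin the worst-case error does not tend to zero.

It also clarifies the guarantee of~\cite[Thm.~2.3]{bhr25}. Those inequalities concern one instance at a time, and our result does not contradict them. A distribution-free sample size would require a penalty $\alpha$ that closes the gap on all instances of a given margin. By (iv)$\Rightarrow$(iii), if such a penalty exists for each margin, then $\alpha=0$ already works.

With one constraint, the floor and the gap can be matched exactly.

\begin{theorem}[The Floor Equals the Gap]\label{thm:exact}
Let Assumptions~\ref{ass:mix} and~\ref{ass:uc} hold, and suppose that every $\theta$ has zero risk under some member of $\fD$. Let $G^\star=\sup_{\xi>0}G_1(\xi,0)$. Then
\[
\sup_{\xi>0}\Eex_1(\xi)=G^\star,\qquad \tfrac12G^\star\le\sup_{\xi>0}\E_1(\xi)\le G^\star .
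\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

The additional hypothesis holds for the $0$--$1$, absolute and squared losses whenever a hypothesis may generate the labels.

\section{Consequences for common models}\label{sec:models}

\subsection{Binary Classification}

For non-convex losses, strong duality is usually derived from Lyapunov's convexity theorem, which needs very large classes. Generalization needs small ones. This tension is a theme of~\cite{rpk26}. We show that no nontrivial class of binary classifiers escapes it, even when the input distribution is known and the margin is a constant.

\begin{theorem}[Binary Classifiers]\label{thm:binary}
Let $\mu$ be any input distribution, let $\fD$ consist of all distributions of $(x,y)$ with $x\sim\mu$ and $y\in\{0,1\}$, and use the $0$--$1$ loss. Let the class $\mathcal H$ contain classifiers $f,g$ with $\Delta=\mu(f\ne g)>0$. Then $\E_1(\Delta/16)>0$. If $\mathcal H$ has VC dimension $d<\infty$, then
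\[
\E_1(\Delta/16)\ge\frac{\Delta}{400\,d}.
\]
Conversely, if $\mu$ is nonatomic, then for all $d\ge1$ and $\Delta\in(0,1]$ some such class of VC dimension $d$ has $\Eex_1(\xi)\le\Delta/d$ for every $\xi>0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:binary}.
\end{proof}

A small floor thus requires a large capacity, however much data is available.

\subsection{Cross-Entropy, Squared Loss and Neural Networks}

Let $y\in\{-1,1\}$, let the scores $f_\theta(x)$ lie in $[-B,B]$, and let $\fD$ be the family of all distributions. Suppose that the loss of the score $a$ is
\begin{equation}\label{eq:loss}
\bar\ell(a,y)=\psi(a)-\kappa ya,
\end{equation}
where $\kappa>0$ and $\psi$ is even, continuously differentiable and strictly convex. After scaling into $[0,1]$, both $\log(1+e^{-ya})$ and $(y-a)^2$ have this form.

\begin{theorem}[One Constraint Decides]\label{thm:smooth}
For the loss~\eqref{eq:loss}, under Assumption~\ref{ass:uc}, the following are equivalent.
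\begin{enumerate}
\item[(a)] The model is PACC learnable with one constraint.
\item[(b)] For all $x_1,\dots,x_n$ and all weights $w_{jy}>0$, the function $W(v)=\sum_{j,y}w_{jy}\bar\ell(v_j,y)$ has a unique minimizer on the closure of $\{(f_\theta(x_1),\dots,f_\theta(x_n)):\theta\in\Theta\}$.
\item[(c)] The model is PACC learnable with every number of constraints.
\end{enumerate}
\end{theorem}

\begin{corollary}[Neural Networks]\label{cor:nn}
Consider a fully connected network on $[0,1]^k$ with sigmoid or ReLU activations, at least one hidden layer, an affine output, and all weights and biases ranging over $[-R,R]$, where $R>0$. Whatever its width and depth, it is not PACC learnable with one constraint under the loss~\eqref{eq:loss}.
\end{corollary}
\begin{proof}
Both results are proved in Appendix~\ref{app:smooth}.
\end{proof}

These networks have uniform convergence, so they are learnable without constraints. Linear models with bounded weights and inputs are convex, and remain learnable with any number of constraints.

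\subsection{Scope of the Characterization}\label{sec:scope}

For general losses, learnability depends on $m$, and a non-convex model can be learnable. Let $\Theta$ be the unit sphere of $\R^{k+1}$, let $z$ have any distribution on the unit ball, and let $\bar\ell(\theta,z)=(1-\langle\theta,z\rangle)/2$. If $m\le k$, some unit vector is orthogonal to the means of $\D_1,\dots,\D_m$ and has nonnegative inner product with the mean of $\D_0$. Moving the barycenter of $\pi$ along it to the sphere increases no risk, so $\nu_m=0$. If $m>k$, take point masses at the $k+2$ vertices of a regular simplex centered at the origin, and let $\pi$ have barycenter $0$. This gives $\nu_m>0$. Hence the sphere is learnable with $m$ constraints exactly when $m\le k$.

The equivalence uses the fact that objective and constraints come from the same family. If the objective has its own loss, as in the fairness experiment of~\cite{bhr25}, a duality gap may come from the objective alone and need not prevent learning. The \emph{constraints} must still satisfy $\nu_m=0$, provided that the objective can tell hypotheses apart.

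\begin{proposition}[Separate Objective]\label{prop:separate}
Let the constraints come from a convex family $\fD$, and the objective from another family of bounded risks. Suppose that for each $\gamma>0$ there is $\gamma_0>0$ with the following property. For all $b\in\Theta$ and $\D\in\fD$, some admissible objective $r$ satisfies
\[
\ell_\D(\theta)\ge\ell_\D(b)+\gamma\quad\Longrightarrow\quad r(\theta)\ge r(b)+\gamma_0 .
\]
Then PACC learnability with $m$ constraints implies $\nu_m=0$ for the constraint loss.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:merge}.
\end{proof}

This covers a cross-entropy objective with bounded scores and any constraint loss that is Lipschitz in $f_\theta(x)$, such as a smoothed rate constraint. Indeed, if $x$ is drawn as in $\D$ and the label from the logistic model $f_b$, then $r(\theta)-r(b)$ is at least a constant times $\mathbb{E}(f_\theta-f_b)^2$.

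\section{Conclusions}

For families of risks closed under mixtures, strong duality of the ordinary Lagrangian is necessary and sufficient for distribution-free constrained learning. Some floor in near-PACC guarantees is therefore unavoidable whenever a duality gap can occur. Augmented Lagrangians remain useful on individual instances, but their sample complexity must then depend on the instance.

Two questions remain. We do not know whether the factor $\log m$ in Theorem~\ref{thm:floor} is needed. Also, the margin at which a network fails in Corollary~\ref{cor:nn} depends on its architecture, so wide networks may still be learnable at one fixed margin.

\appendix

\section{Upper Bounds}\label{app:upper}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
With probability at least $1-\delta$, all $m+1$ empirical risks are uniformly within $\zeta$ of the true ones. We work on this event. Up to an additive constant,
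\[
\hat L(\theta,\hat\lambda,\hat\alpha)=\hat\ell_0(\theta)+\frac{2}{\zeta^2}\sum_{i=1}^m\big(\hat\ell_i(\theta)-c_i+2\zeta\big)_+^2 .
\]
Consider the tightened instance with thresholds $c_i-3\zeta$. It has margin $\xi-3\zeta$. Denote its primal and dual values by $P'$ and $D'_\alpha$. Its feasible points pay no penalty above, so the penalty of $\hat\theta$ is at most $1+\zeta\le2$. Therefore $\hat\ell_i(\hat\theta)\le c_i-\zeta$, and $\ell_i(\hat\theta)\le c_i$. The same comparison gives
\begin{equation}\label{eq:tight}
\ell_0(\hat\theta)\le P'+3\zeta\le D'_\alpha+G_m(\xi-3\zeta,\alpha)+3\zeta .
\end{equation}

Let $s=3\zeta/\xi$, fix $\lambda\ge0$, and let $g'$ be the infimum over $\theta$ of~\eqref{eq:al} for the tightened instance. We may use $u_i=s\xi$ at any feasible point of the original instance, and $u_i=-(1-s)\xi$ at a point with margin $\xi$. Hence
\[
g'\le P^\star+s\xi\|\lambda\|_1+\alpha ms^2\xi^2,\qquad
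g'\le 1-(1-s)\xi\|\lambda\|_1+\alpha m(1-s)^2\xi^2 .
\]
Averaging with weights $1-s$ and $s$ cancels $\lambda$ and gives $D'_\alpha\le P^\star+s+\alpha m\xi^2s$. Substituting in~\eqref{eq:tight} proves~\eqref{eq:upper}.
\end{proof}

The risk vectors of randomized predictors form a convex set, and the ordinary Lagrangian is affine in the risks. Slater's theorem therefore gives, for every strictly feasible instance,
\begin{equation}\label{eq:mixdual}
D_0^\star=\inf\{\ell_0(\pi):\ \ell_i(\pi)\le c_i,\ i=1,\dots,m\}.
\end{equation}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:floor}]
Fix an instance with margin $\xi$, a number $\nu>\nu_m$, and $s=\nu/\xi$. If $s\ge1$, then $P^\star-D_0^\star\le1\le s$. Otherwise, take $\pi$ feasible in~\eqref{eq:mixdual} and mix in a point of margin $\xi$ with weight $s$. The result $\pi'$ has $\ell_i(\pi')\le c_i-\nu$ for $i\ge1$ and $\ell_0(\pi')\le\ell_0(\pi)+s$. By~\eqref{eq:nu}, some feasible $\theta$ has $\ell_0(\theta)\le\ell_0(\pi)+s+\nu$. Taking the infimum over $\pi$ and letting $\nu\downarrow\nu_m$ gives $G_m(\xi,0)\le(1+\xi^{-1})\nu_m$. The bound on $\Eex_m(\xi)$ follows from~\eqref{eq:upper} with $\alpha=0$ as $N\to\infty$.
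\end{proof}

\section{Lower Bounds}

\subsection{Jumps of the Optimal Value}

\begin{definition}[Jump]
There is a \emph{jump of size $\gamma$ at margin $\xi$} if there are thresholds $c$ with the following property. For every $\eta>0$, there are instances $I^-,I^+$ with thresholds $c$ and margin $\xi$ that differ only in $\D_1$, by at most $\eta$ in total variation, and satisfy $P^\star(I^+)\ge P^\star(I^-)+\gamma$.
\end{definition}

\begin{lemma}[Two Points]\label{lem:jump}
A jump of size $\gamma$ at margin $\xi$ implies $\E_m(\xi)\ge\gamma/2$ and $\Eex_m(\xi)\ge\gamma$.
\end{lemma}
\begin{proof}
Suppose that a learner satisfies~\eqref{eq:pacc} with $N$ samples, $\delta=1/3$ and $\epsilon_0+\epsilon<\gamma/2$. Take $\eta<1/(3N)$. The two instances have the same objective, so no output is successful for both. The laws of the output are within $N\eta<1/3$ in total variation. They cannot each give probability $2/3$ to one of two disjoint sets.

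For an exactly feasible learner with $\epsilon_0+\epsilon<\gamma$, success on $I^+$ forces $\ell_0(\hat\theta)\ge P^\star(I^+)$, whereas success on $I^-$ forces $\ell_0(\hat\theta)<P^\star(I^+)$. The same contradiction follows.
\end{proof}

\subsection{Learnability Produces Multipliers}\label{app:merge}

The next lemma shows that a small floor allows two inequalities of an infeasible system to be replaced by one convex combination.

\begin{lemma}[Merging]\label{lem:merge}
Let Assumption~\ref{ass:mix} hold, let $\gamma>2\E_m(\xi)$ and let $1\le k\le m$. Suppose that $\D_0,\dots,\D_k\in\fD$ and that no $\theta$ satisfies $\ell_i(\theta)\le q_i$ for all $i=0,\dots,k$. Put
\[
\Q_t=(1-t)\D_0+t\D_1,\qquad q(t)=(1-t)q_0+tq_1 .
\]
Then for some $t\in[0,1]$ the following system has no solution:
\begin{equation}\label{eq:merged}
\ell_{\Q_t}(\theta)\le q(t)-\gamma-\xi,\qquad \ell_j(\theta)\le q_j-\xi,\quad j=2,\dots,k.
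\end{equation}
\end{lemma}

\begin{proof}
By symmetry we may assume $q_0\le q_1$, so that $q(t)$ is nondecreasing. Suppose that~\eqref{eq:merged} has a solution $\theta_t$ for every $t$. Fix $\gamma'$ with $2\E_m(\xi)<\gamma'<\gamma$. We construct a jump of size $\gamma'$ at margin $\xi$, contradicting Lemma~\ref{lem:jump}.

\textbf{The higher well.} Define
\begin{gather*}
A=\{\theta:\ \ell_0(\theta)\le q_0,\ \ \ell_j(\theta)\le q_j\text{ for }j=2,\dots,k\},\\
u_t(\theta)=\ell_{\Q_t}(\theta)-q(t)=(1-t)\big(\ell_0(\theta)-q_0\big)+t\big(\ell_1(\theta)-q_1\big),
\end{gather*}
and $\phi(t)=\inf_Au_t$. The original system is infeasible, so $\ell_1>q_1$ on $A$. Since $\theta_0\in A$, the function $\phi$ is finite and Lipschitz, with $\phi(0)<-\gamma'$ and $\phi(1)\ge0$. Choose $\tau\in(0,1)$ with $\phi(\tau)=-\gamma'$. The ratio
\[
\frac{\phi(t)}{1-t}=\inf_A\Big[\ell_0-q_0+\frac{t}{1-t}(\ell_1-q_1)\Big]
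\]
is nondecreasing on $[0,1)$. Comparing it with its value at $\tau$ gives
\begin{equation}\label{eq:cross}
\phi(t)<-\gamma'\ \text{ for }0\le t<\tau,\qquad \phi(t)>-\gamma'\ \text{ for }\tau<t<1 .
\end{equation}

\textbf{The instances.} Let $I_t$ be the instance
\[
\text{minimize }\ell_0(\theta)\quad\text{s.t.}\quad \ell_{\Q_t}(\theta)\le q(\tau)-\gamma',\qquad \ell_j(\theta)\le q_j,\quad j=2,\dots,k.
\]
If $k<m$, add $m-k$ vacuous constraints with threshold $1+\xi$. The thresholds do not depend on $t$. Since $|\ell_{\Q_t}-\ell_{\Q_\tau}|\le|t-\tau|$, the point $\theta_\tau$ shows that $I_t$ has margin $\xi$ whenever $|t-\tau|\le\gamma-\gamma'$. The first constraint reads
\begin{equation}\label{eq:first}
u_t(\theta)\le-\gamma'+q(\tau)-q(t).
\end{equation}

\textbf{The jump.} Let $\tau<t<1$. The right side of~\eqref{eq:first} is at most $-\gamma'$, so by~\eqref{eq:cross} no point of $A$ is feasible. Every feasible point therefore has $\ell_0>q_0$, and $P^\star(I_t)\ge q_0$.

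Let $t<\tau$. The right side of~\eqref{eq:first} is at least $-\gamma'$. By~\eqref{eq:cross}, some $b\in A$ has $u_t(b)<-\gamma'$, and this $b$ is feasible. Since $\ell_1(b)>q_1$, we have $(1-t)(\ell_0(b)-q_0)<-\gamma'$. Hence $P^\star(I_t)\le\ell_0(b)<q_0-\gamma'$.

The distributions $\Q_{\tau-\eta/2}$ and $\Q_{\tau+\eta/2}$ are within $\eta$ in total variation. The instances $I_{\tau\pm\eta/2}$, for small $\eta$, form the required jump.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:floor}]
Let $\nu<\nu_m$ and $\gamma>2\E_m(\xi)$. By~\eqref{eq:nu}, there are $\D_0,\dots,\D_m$ and $\pi$ for which the system
\[
\ell_i(\theta)\le\ell_i(\pi)+\nu,\qquad i=0,\dots,m,
\]
is infeasible. Call $q-\ell_\D(\pi)$ the \emph{slack} of an inequality $\ell_\D(\theta)\le q$. Initially every slack is $\nu$.

Place the inequalities at the leaves of a binary tree with $m$ internal nodes and height $H=\lceil\log_2(m+1)\rceil$. Apply Lemma~\ref{lem:merge} to pairs of siblings, one pair at a time, from the leaves to the root. The system stays infeasible, and its distributions stay in $\fD$. Each application lowers the slack of every untouched inequality by $\xi$. The new inequality has slack equal to a convex combination of the two old slacks, minus $\gamma+\xi$.

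By induction, after $r$ applications an inequality at a node of height $j$ has slack at least $\nu-r\xi-j\gamma$. We end with one inequality $\ell_\D(\theta)\le q$, of slack at least $\nu-m\xi-H\gamma$. No $\theta$ satisfies it, so $\ell_\D(\pi)>q$ and its slack is negative. Thus $\nu<m\xi+H\gamma$. Let $\nu\uparrow\nu_m$ and $\gamma\downarrow2\E_m(\xi)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:separate}]
Suppose that the conclusion of Lemma~\ref{lem:merge} fails for some $\gamma,\xi>0$, and run its construction with $\gamma'=\gamma/2$. For every small $\eta$, some $b$ feasible for $I_{\tau-\eta/2}$ satisfies $\ell_{\D_0}(\theta)>\ell_{\D_0}(b)+\gamma'$ for all $\theta$ feasible for $I_{\tau+\eta/2}$. In both instances, replace the objective by the risk $r$ associated with $\gamma'$, $b$ and $\D_0$. Their values then differ by at least $\gamma_0$, which does not depend on $\eta$. By Lemma~\ref{lem:jump}, this contradicts learnability. So the conclusion of Lemma~\ref{lem:merge} holds for all $\gamma,\xi>0$, and the preceding proof gives $\nu_m=0$.
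\end{proof}

\subsection{The Floor with One Constraint}\label{app:exact}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Proposition~\ref{prop:upper} gives $\Eex_1(\xi)\le G^\star$. For the lower bounds, fix a strictly feasible instance $(\D_0,\D_1,c)$ and $0<\gamma<P^\star-D_0^\star$. By Lemma~\ref{lem:jump}, it suffices to find jumps of size arbitrarily close to $\gamma$.

By~\eqref{eq:mixdual}, after mixing in a strictly feasible point with small weight, there is $\pi$ with $\ell_0(\pi)<P^\star-\gamma$ and $c':=\ell_1(\pi)<c$. Let $A=\{\ell_0<P^\star\}$, on which $\ell_1>c$. The function $\lambda\mapsto\inf_A[\ell_0+\lambda(\ell_1-c')]$ is continuous, is below $P^\star-\gamma$ at $0$, and tends to infinity. Choose $\lambda>0$ at which it equals $P^\star-\gamma$, and put
\[
\Q=\frac{\D_0+\lambda\D_1}{1+\lambda},\qquad v=\inf_A\ell_\Q=\frac{P^\star-\gamma+\lambda c'}{1+\lambda}.
\]
Then $\ell_\Q(\pi)<v$. So $v>0$, and there are $a\in\Theta$ and $\xi>0$ with $\ell_\Q(a)=v-2\xi$. Moreover, for $\theta\in A$,
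\begin{equation}\label{eq:low}
\ell_0(\theta)\le\ell_0(\theta)+\lambda(\ell_1(\theta)-c')=P^\star-\gamma+(1+\lambda)\big(\ell_\Q(\theta)-v\big).
\end{equation}

Fix $0<s<\xi/5$. Choose $b\in A$ with $(1-s)\ell_\Q(b)<v$, and $\D_b\in\fD$ under which $b$ has zero risk. Let $\Q_t=(1-t)\Q+t\D_b$ and $v(t)=\inf_A\ell_{\Q_t}$. This function is concave and $1$-Lipschitz, with $v(s)<v(0)=v$. It is therefore strictly decreasing on $[s,1]$, and $v-2s\le v(2s)<v$.

For $s<t<3s$, consider minimizing $\ell_0$ subject to $\ell_{\Q_t}\le v(2s)$. This instance has margin $\xi$, because $\ell_{\Q_t}(a)\le v-2\xi+3s\le v(2s)-\xi$. If $t<2s$, no point of $A$ is feasible, so its value is at least $P^\star$. If $t>2s$, some $\theta\in A$ is feasible. That point has $\ell_\Q(\theta)\le v+3s$, so by~\eqref{eq:low} the value is at most $P^\star-\gamma+3s(1+\lambda)$. This is a jump of size $\gamma-3s(1+\lambda)$, and $s$ is arbitrarily small.
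\end{proof}

\section{Proofs for Common Models}

\subsection{Binary Classification}\label{app:binary}

We use two published results. If a class is PAC learnable under a fixed marginal $\mu$, then it is totally bounded in $L^1(\mu)$~\cite{bi91}. A class of VC dimension $d$ has an $L^1$ cover of radius $\epsilon$ and size at most $e(d+1)(2e/\epsilon)^d$ under any probability measure~\cite{h95}.

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
If $\mathcal H$ is not totally bounded, the first result and a vacuous constraint give $\E_1(\xi)>0$ for all $\xi$. Assume therefore that its closure $\bar{\mathcal H}$ in $L^1(\mu)$ is compact. This closure consists of binary functions.

Let $S=\{f\ne g\}$ and $\rho(h,h')=\mu(S\cap\{h\ne h'\})$. For a binary function $h$, let $\D_h^+$ and $\D_h^-$ have labels $h$ and $1-h$, respectively, on $S$, and fair coin labels elsewhere. Then
\[
\ell_{\D_h^\pm}(h')=\tfrac12\pm\big(\rho(h,h')-\tfrac\Delta2\big).
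\]
Since $\rho(h,f)+\rho(h,g)=\Delta$, the risks of $f$ and $g$ average to $1/2$ under any mixture of these distributions.

\textbf{A stationary point with high risk.} Let $h_1,\dots,h_M$ be a smallest cover of $\bar{\mathcal H}$ by closed $\rho$-balls of radius $\Delta/4$. Then $M\ge2$, because $\rho(f,g)=\Delta$. Put
\[
e_j(h)=\ell_{\D^-_{h_j}}(h)-\tfrac12,\qquad \beta=\frac{8\ln M}{\Delta},\qquad \Phi(h)=\frac1\beta\ln\sum_{j=1}^M\exp\big(\beta e_j(h)\big).
\]
By the covering property, $\Phi\ge\max_je_j\ge\Delta/4$. Let $h$ minimize $\Phi$ over $\bar{\mathcal H}$, let $w$ be the probability vector with $w_j\propto\exp(\beta e_j(h))$, and let $\Q=\sum_jw_j\D^-_{h_j}$. We have $\Phi(h)=\sum_jw_je_j(h)+\beta^{-1}\sum_jw_j\ln(1/w_j)$, and the entropy of $w$ is at most $\ln M$. Hence
\begin{equation}\label{eq:high}
\ell_\Q(h)\ge\tfrac12+\tfrac\Delta8 .
\end{equation}
For $h'\in\mathcal H$, the differences $e_j(h')-e_j(h)$ are at most $\rho(h,h')$ in absolute value. Hoeffding's lemma under $w$ gives
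\begin{equation}\label{eq:stat}
0\le\Phi(h')-\Phi(h)\le\ell_\Q(h')-\ell_\Q(h)+\tfrac\beta2\rho(h,h')^2 .
\end{equation}

\textbf{The jump.} Let $\Q_t=(1-t)\Q+t\D_h^+$ and $c=\ell_{\Q_{1/10}}(h)$. By~\eqref{eq:high}, $\ell_{\Q_t}(h)$ is strictly decreasing in $t$, and $c\ge1/2+\Delta/16$. Consider minimizing $\ell_{\D_h^+}$ over $\mathcal H$ subject to $\ell_{\Q_t}\le c$. One of $f,g$ shows that this instance has margin $\Delta/16$.

If $t>1/10$, then $\ell_{\Q_t}(h)<c$. All members of $\mathcal H$ close to $h$ are feasible, so the value is $(1-\Delta)/2$. If $t<1/10$, then by~\eqref{eq:stat} every feasible $h'$ satisfies
\[
0>\ell_{\Q_t}(h')-\ell_{\Q_t}(h)\ge t\rho(h,h')-\tfrac\beta2\rho(h,h')^2 .
\]
So $\rho(h,h')>2t/\beta$, and the value is at least $(1-\Delta)/2+2t/\beta$. There are thus jumps of every size below $1/(5\beta)$. Lemma~\ref{lem:jump} gives
\[
\E_1(\Delta/16)\ge\frac{\Delta}{80\ln M}>0 .
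\]
For VC dimension $d$, the covering bound for $\mu(\cdot\mid S)$ at radius $1/4$ gives $\ln M\le1+\ln(d+1)+d\ln(8e)\le5d$.

\textbf{Tightness.} Take $d$ disjoint sets of mass $\Delta/d$, and let $\mathcal H$ consist of the indicators of their unions. With one constraint, \eqref{eq:mixdual} is a linear program over $[0,1]^d$ with one additional inequality. Its objective coefficients are at most $\Delta/d$ in absolute value. An optimal vertex has at most one fractional coordinate. Round it in a direction that does not increase the constrained risk. This gives $G_1(\xi,0)\le\Delta/d$ for every $\xi$, and Proposition~\ref{prop:upper} finishes the proof.
\end{proof}

\subsection{Strictly Convex Losses}\label{app:smooth}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
The implication (c)$\Rightarrow$(a) is trivial. Let $F\subseteq[-B,B]^n$ denote the compact set in (b).

\textbf{(a)$\Rightarrow$(b).} Suppose that $W$ has two distinct minimizers $v,v'\in F$, say with $v_1<v_1'$. Let $\bar a=(v_1+v'_1)/2$. Let $\chi$ be an affine function minus $\psi$, chosen so that $\chi(v_1)=\chi(v_1')=0$. Strict convexity gives $\chi(\bar a)>0$. Let $K$ be a Lipschitz constant of $\chi$ on $[-B,B]$, and define
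\[
W_\pm(u)=W(u)+\eta\big[\chi(u_1)\pm K(u_1-\bar a)\big].
\]
By~\eqref{eq:loss}, both $\psi(u_1)$ and $u_1$ are linear combinations of $\bar\ell(u_1,1)$ and $\bar\ell(u_1,-1)$. All weights of $W$ are positive. So, for small $\eta>0$, each of $W_\pm$ is a constant plus a positive multiple of a risk.

The averages of $W_+$ and of $W_-$ over $\{v,v'\}$ both equal $\min_FW$. On the other hand, every $u\in F$ has
\[
\max\{W_+(u),W_-(u)\}=W(u)+\eta\big[\chi(u_1)+K|u_1-\bar a|\big]\ge\min_FW+\eta\chi(\bar a).
\]
Taking $\pi$ uniform on two hypotheses that approximate $v$ and $v'$ closely enough shows that $\nu_1>0$. By Theorem~\ref{thm:main}, (a) fails.

\textbf{(b)$\Rightarrow$(c).} Fix $x_1,\dots,x_n$ and $\pi$. Let $U\subset\R^{2n}$ be the compact set of loss vectors $(\bar\ell(v_j,y))_{j,y}$ with $v\in F$. Let $p\in\operatorname{conv}U$ be the loss vector of $\pi$. For $\beta>0$, let $u^\star$ minimize $\sum_{k=1}^{2n}\exp(\beta(u_k-p_k))$ over $\operatorname{conv}U$. Comparison with $p$ gives $u^\star_k\le p_k+\beta^{-1}\ln(2n)$ for all $k$.

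By first-order optimality, $u^\star$ minimizes over $\operatorname{conv}U$ a linear function with positive coefficients. It is therefore a convex combination of minimizers of that function over $U$. By (b) there is only one such minimizer, so $u^\star\in U$.

Letting $\beta\to\infty$ shows that the infimum in~\eqref{eq:nu} is at most $0$ whenever all $\D_i$ are finitely supported. By Assumption~\ref{ass:uc}, every risk is a uniform limit of risks of finitely supported distributions. Hence $\nu_m=0$ for every $m$, and Theorem~\ref{thm:main} gives (c).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nn}]
Let $\mathcal F$ be the class of functions computed by the network. Continuity and compactness give bounded scores and Assumption~\ref{ass:uc}. Scaling the output layer shows that $\mathcal F$ is closed under multiplication by numbers in $[-1,1]$.

We first check that $\mathcal F$ spans an infinite-dimensional space. It contains $x\mapsto\varrho(wx^{(1)}+b)$ for $|w|,|b|\le R$. Here $x^{(1)}$ is the first coordinate, $\sigma$ is the activation, and $\varrho$ is the composition of one copy of $R\sigma$ per hidden layer. For ReLU, this gives nonzero multiples of the linearly independent functions $(x^{(1)}-t)_+$, $0\le t<1$. For the sigmoid, $\varrho$ is analytic, bounded and nonconstant on $\R$, so infinitely many of its derivatives at $0$ are nonzero. A finite-dimensional span would be closed under differentiation in $w$. It would then contain infinitely many monomials in $x^{(1)}$, which is impossible.

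Now suppose that the model is learnable with one constraint. By Theorems~\ref{thm:smooth} and~\ref{thm:main}, $\nu_m=0$ for all $m$. Given $n\ge2$, choose $x_1,\dots,x_n$ such that the vectors $(f(x_j))_j$, $f\in\mathcal F$, span $\R^n$. These vectors form a symmetric set, so their convex hull contains a neighborhood of the origin.

Fix $y\in\{-1,1\}^n$. There is then a finitely supported $\pi$ on $\mathcal F$ with $y_j\,\mathbb{E}_\pi f(x_j)>0$ for all $j$. Since $\psi'(0)=0$, for small $\eta>0$ we have
\[
\mathbb{E}_\pi\,\bar\ell\big(\eta f(x_j),y_j\big)=\psi(0)-\kappa\eta\,y_j\,\mathbb{E}_\pi f(x_j)+o(\eta)<\psi(0),\qquad j=1,\dots,n.
\]
Apply $\nu_{n-1}=0$ to the point masses at $(x_j,y_j)$. It yields one $f\in\mathcal F$ with $\psi(f(x_j))-\kappa y_jf(x_j)<\psi(0)$ for all $j$. As $\psi\ge\psi(0)$, this forces $y_jf(x_j)>0$.

So the signs of $\mathcal F$ shatter $n$ points for every $n$. This is a contradiction, because a fixed sigmoid~\cite{km97} or ReLU~\cite{bhlm19} architecture has finite VC dimension.
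\end{proof}

\end{document}
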